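# Sparse Time-Varying Effects under Unobserved Heterogeneity: Minimax Rates for Effect Sizes and Zero-Effect Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cox models with soft-thresholded time-varying effects when each patient has an individual, unobserved baseline hazard curve. The curves are uniformly smooth, bounded above and away from zero, and independent of the continuous covariates. Their distribution is otherwise arbitrary, and censoring is independent. We show that the minimax rate for estimating an effect is set by its sign pattern and does not depend on the number $m\ge2$ of bounded derivatives. With $\ell_n=\log n\,\log\log n/\log\log\log n$, the rate is $(\log\log n)^{-2}$ if the effect may change sign, $1/\ell_n$ if it is nonnegative but may vanish, and $\exp\{-\Theta(\sqrt{\ell_n})\}$ if it is bounded below by a positive constant. Zero-effect regions are far easier to learn. Suppose that the effects enter and leave these regions at well-separated times, with slopes bounded away from zero, and start either at zero or away from it. Then the regions can be estimated at the rate $n^{-m/(2m+1)}$, which is optimal even without heterogeneity. Their endpoints can be located at this rate even if the curves depend on the covariates. Under the same restrictions, effect sizes still cannot be estimated faster than a power of $1/\log n$.

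## 1 Introduction

Time-varying coefficients allow the model of Cox (1972) to describe risk factors whose influence changes during follow-up (Zucker and Karr, 1990; Hastie and Tibshirani, 1993). Yang, Kang and Li (2022) took each coefficient to be a soft-thresholded smooth function, so that it can vanish on unknown intervals; see also Yang et al. (2023). Their aim was to learn both when a factor acts and how strongly. In a lung cancer cohort they found an early and a late effect of smoking, and suggested that the years in between may be a period of stabilization.

Such conclusions concern individual patients, whereas a hazard ratio compares survivors. A harmful exposure removes frail patients first, so it can look protective after it has stopped acting and inactive while it still acts. Hernán (2010), Martinussen et al. (2018) and Post et al. (2022) analyzed this selection bias. We ask how much of a sparse time-varying effect can be learned in its presence.

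Most positive results describe heterogeneity by one random multiplier of a common baseline hazard. In that setting Elbers and Ridder (1982) proved identifiability for constant effects, and McCall (1996) did so for time-varying effects of an unbounded covariate. Ishwaran (1996), Horowitz (1999) and Ridder and Woutersen (2003) obtained rates of convergence for constant effects. Botosaru (2020) allowed heterogeneity driven by a Lévy process, and Liu (2026) studied identified sets for features of individual hazards. We know of no minimax rate for a time-varying coefficient when the whole baseline curve is random with an unspecified law.

We obtain these rates for smooth, bounded curves that are independent of continuous covariates (Theorem 1). They are slower than every power of $n$, however narrow the range allowed for the curves. Yet the corners created by soft-thresholding are not disturbed by selection. If the corners are separated and not flat, the zero-effect regions can be estimated as fast as in a homogeneous population (Theorem 2), while the effect sizes cannot (Theorem 3). The two aims of a sparse analysis therefore have very different costs.

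The main work lies in the lower bounds. We construct populations in which selection turns the baseline curve into an almost unbiased proxy for the covariate, so that a later effect can be moved into the baseline. Two-mixture lower bounds are familiar from Lepski et al. (1999). The upper bounds use quantitative analytic continuation, as reviewed by Trefethen (2020). The estimator of the regions adapts the one-sided fits of Müller (1992); optimal rates for locating a kink in regression are due to Goldenshluger et al. (2006) and Cheng and Raimondo (2008). That kinks withstand smooth confounding is also the idea behind regression kink designs (Card et al., 2015).

Section 2 presents the model and the estimators. Section 3 gives the rates and their consequences for sparse confidence intervals, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 Model

Let $T^u$ and $T^c$ be the survival and censoring times, and let $Z\in\mathbb R^p$ be the covariate vector, with $p$ fixed. We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(T^u,T^c,\tau)$ and $\Delta=\mathcal I\{T^u\le\min(T^c,\tau)\}$. Each patient also has an unobserved random curve $\lambda(\cdot)$. Given $Z$ and $\lambda$, the hazard is

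$$\lambda(t)\exp\{Z^\top\beta(t)\},\qquad 0\le t\le\tau. \tag{1}$$

For a fixed threshold $\alpha>0$, the coefficients are

$$\beta_j(t)=\zeta\{\theta_j(t),\alpha\}=\operatorname{sgn}\{\theta_j(t)\}\,\{|\theta_j(t)|-\alpha\}_+ .$$

A nonrandom $\lambda$ gives the model of Yang, Kang and Li (2022). We call $s$ a *transition time* of $\beta_j$ if $|\theta_j(s)|=\alpha$.

A *structure* consists of $\theta_1,\dots,\theta_p$ and the law of $\lambda$ given $Z$. We write $f(t\mid z)$ and $h(t\mid z)$ for the resulting density and hazard of $T^u$ given $Z=z$ alone.

### 2.2 Estimation

**Effect sizes.** Divide $[0,\tau]\times[-1,1]^p$ into equal cells with sides of order $n^{-1/(p+3)}$. On each cell let $\hat h$ be the number of deaths divided by the total time at risk. Given a class of structures, list countably many members whose hazards $h$ are dense, in the supremum norm, among those of the class. Put $\delta_n=n^{-1/(p+4)}$. Let $\hat\beta$ be the coefficient of the first member with $\|h-\hat h\|_\infty\le2\delta_n$, or zero if there is none.

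**Zero-effect regions.** Let $\mathcal Z_0=[1/2,1]^p$. For $j\ge1$, obtain $\mathcal Z_j$ from $\mathcal Z_0$ by reversing the sign of coordinate $j$. Let $\hat\Lambda_l$ be the Nelson–Aalen estimator for the patients with $Z\in\mathcal Z_l$. For an interval $I$ with orthonormal Legendre polynomials $\phi_{I,k}$, put

$$\hat P_{l,I}(t)=\sum_{k=0}^{m-1}\phi_{I,k}(t)\int_I\phi_{I,k}\,d\hat\Lambda_l .$$

Let $b=n^{-1/(2m+1)}$. For each grid point $g\in b\mathbb Z\cap[3b,\tau-3b]$, define

$$\hat D_{l,g}=\hat P_{l,[g+2b,\,g+3b]}-\hat P_{l,[g-3b,\,g-2b]}.$$

1. Flag $g$ if $|\hat D_{0,g}'(g)|>1/\log n$. Join flagged points at most $6b$ apart into clusters.
2. For each cluster, take a grid point $g$ nearest to the midpoint of its extreme members. Estimate a transition time by a minimizer of $|\hat D_{0,g}|$ on $[g-2b,g+2b]$.
3. Give this transition the sign of $\hat D_{0,g}'(g)$. Assign it to the covariate $j$ for which $\hat D_{j,g}'(g)$ has the opposite sign.
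4. With $e_j$ the $j$th unit vector, estimate $\operatorname{sgn}\beta_j(0)$ by the sign of $\log\{\hat h(0\mid e_j)/\hat h(0\mid0)\}$, or by zero if this logarithm is at most $1/\log n$ in absolute value.

Start from the value in Step 4. At each transition assigned to $j$, switch from a nonzero value to zero, or from zero to the sign of the transition. This defines an estimate $\hat S_j(t)$ of $\operatorname{sgn}\beta_j(t)$. Undefined or ambiguous cases are resolved arbitrarily.

## 3 Inference

Fix an integer $m\ge2$ and write $\|u\|_{(m)}=\max_{0\le k\le m}\|u^{(k)}\|_\infty$. We use the following conditions.

- **C1.** $Z$ has a fixed density on $[-1,1]^p$ that is bounded away from zero and infinity. $T^c$ has a fixed law, is independent of $(T^u,Z,\lambda)$, and satisfies $\Pr(T^c>\tau)>0$.
- **C2.** Each $\theta_j$ is in $C^m[0,\tau]$, with $\|\theta_j\|_{(m)}\le L$.
- **C3.** Almost surely $\lambda\in C^m[0,\tau]$, $\lambda_-\le\lambda\le\lambda_+$, and $\|\lambda^{(k)}\|_\infty\le M$ for $1\le k\le m$.
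- **C4.** $\lambda$ and $Z$ are independent.
- **C5.** $|\theta_j'(s)|\ge\kappa$ at each transition time $s$ of $\beta_j$. All transition times, of the same or of different coefficients, are at least $\kappa$ from one another and from $0$ and $\tau$. Each $|\beta_j(0)|$ is zero or at least $\kappa$.

The constants $0<\lambda_-<\lambda_+$ and $M>0$ are arbitrary. Throughout, $L\ge L_0$ and $0<\kappa\le\kappa_0$, where $L_0$ and $\kappa_0$ depend only on $(\alpha,\tau,m)$. This ensures that the classes contain the curves used in the lower bounds. Condition C4 holds under randomization and leaves selection as the only source of bias. Condition C5 says that the corners of the effects are visible.

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the structure, and $n$ is sufficiently large.

### 3.1 Asymptotic theory

Let $\beta_1$ be the coefficient of interest. Let $\mathcal P_3$ be the class of all structures satisfying C1–C4. Let $\mathcal P_2$ be its subclass with $\beta_1\ge0$, and $\mathcal P_1$ its subclass with $\beta_1\ge\kappa$. Define

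$$R_n(\mathcal P)=\inf_{\tilde\beta_1}\sup_{\mathcal P}\mathrm E\|\tilde\beta_1-\beta_1\|_\infty,\qquad \ell_n=\frac{\log n\,\log\log n}{\log\log\log n},$$

where the infimum is over all estimators.

**Theorem 1.** *The minimax risks satisfy*

$$e^{-C\sqrt{\ell_n}}\le R_n(\mathcal P_1)\le e^{-c\sqrt{\ell_n}},\qquad R_n(\mathcal P_2)\asymp\frac1{\ell_n},\qquad R_n(\mathcal P_3)\asymp\frac1{(\log\log n)^2}.$$

*The estimator of Section 2.2, computed over the class in question, attains each upper bound. The same bounds hold for $L^q$ loss, $1\le q<\infty$.*

Allowing zero-effect regions thus makes the rate logarithmic, and allowing both signs adds a second logarithm. Greater smoothness does not change these rates.

**Theorem 2.**

*(a) Assume C1–C3 and C5, with arbitrary dependence between $\lambda$ and $Z$. On an event $\Omega_n$ of probability at least $1-C/n$, Steps 1–3 return exactly one estimate $\hat s$ for each transition time $s$. Each is assigned to the correct covariate and carries the sign of the adjacent nonzero effect. Moreover,*

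$$\mathrm E\Big\{\mathcal I(\Omega_n)\sum_s|\hat s-s|\Big\}\le Cn^{-m/(2m+1)},$$

*and on $\Omega_n$ every error is at most $Cn^{-m/(2m+1)}\sqrt{\log n}$.*

*(b) Under C1–C5,*

$$\mathrm E\sum_j\operatorname{Leb}\{t:\hat S_j(t)\ne\operatorname{sgn}\beta_j(t)\}\le Cn^{-m/(2m+1)}. \tag{2}$$

*No estimator has a maximal risk of smaller order, even when $\lambda$ is a known constant.*

The next result shows that C5 does not make effect sizes easy to estimate, and that Theorem 2 needs smooth individual curves.

**Theorem 3.** *Let $\mathcal P_4$ consist of the structures in $\mathcal P_2$ that satisfy C5.*

*(a) $R_n(\mathcal P_4)\ge c(\log n)^{-2m-8}$.*

*(b) Enlarge $\mathcal P_4$ by requiring in C3 only that $\lambda$ be continuous with values in $[\lambda_-,\lambda_+]$. Then the minimax risk for the loss in (2) is at least $c(\log n)^{-2m-8}$.*

### 3.2 Sparse confidence intervals

A sparse confidence interval is allowed to be the single point $\{0\}$. Let $\hat\beta_1$ be computed over $\mathcal P_3$, and put $r_{n,2}=1/\ell_n$ and $r_{n,3}=(\log\log n)^{-2}$. We set

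- $\mathcal C_n(t)=\{0\}$ if $\hat S_1(t)=0$ and $t$ is farther than $n^{-m/(2m+1)}\log n$ from every estimated transition time;
- $\mathcal C_n(t)=[\hat\beta_1(t)-C_0r_{n,3},\ \hat\beta_1(t)+C_0r_{n,3}]$ otherwise.

**Theorem 4.**

*(a) Assume C1–C5 and let $C_0$ be large enough. With probability at least $1-C/n$, $\beta_1(t)\in\mathcal C_n(t)$ for all $t$, and $\mathcal C_n(t)=\{0\}$ on all of $\{\beta_1=0\}$ except a set of measure at most $Cn^{-m/(2m+1)}\log n$.*

*(b) Fix $t\in(\tau/2,\tau)$ and $i\in\{2,3\}$. Suppose an interval for $\beta_1(t)$ has coverage at least $1-\xi$ throughout $\mathcal P_i$. Then there are structures in $\mathcal P_i$, with $\beta_1=0$ on $[\tau/2,\tau]$, under which it contains $[0,cr_{n,i}]$ with probability at least $1-2\xi-o(1)$.*

## 4 Discussion

When patients differ in smooth, unobserved ways, the timing of a soft-thresholded effect with visible corners is much better determined than its size. The timing should be read from the corners of the observed hazard, since the observed log hazard ratio need not vanish where the individual effect does.

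The rates are asymptotic and worst-case. They show that effect sizes are nearly unidentified, but they do not give the error at a particular sample size. The estimator $\hat\beta$ serves to prove attainability and is not a practical algorithm. Model (1) keeps $\beta$ common to all patients. We have not determined the exact rate for effect sizes under C5; for $\mathcal P_4$ it lies between $(\log n)^{-2m-8}$ and $1/\ell_n$.

## Appendix

The two lemmas concern $p=1$. In them $K$ is large, constants do not depend on $K$, and

$$Y_1=Y_2=\frac{K\log K}{\log\log K},\qquad Y_3=(\log K)^2 .$$

We use two classical facts about a polynomial of degree $k$ that is bounded by one on an interval of length $l$. Its derivative is at most $2k^2/l$ on the interval (Markov). Its modulus is at most $C^k$ at complex points within $6l$ of the interval (Bernstein). Both extend to coefficients in a Banach space by applying linear functionals.

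We also use a half-disc bound. Let $U$ be subharmonic near the disc $|\sigma|\le\rho$. Suppose $U\le U_0$ on the boundary circle and $U(x)\le\mu(|x|)$ on $[-\rho,\rho]$, where $U_0\ge0$ and $\mu\ge0$ is increasing. Then, for $|\sigma|\le y\le\rho/2$,

$$U(\sigma)\le \frac{CyU_0}{\rho}+\mu(2y)+Cy\int_y^\rho\frac{\mu(x)}{x^2}\,dx. \tag{A.1}$$

Indeed, in the half-disc containing $\sigma$ the arc has harmonic measure at most $Cy/\rho$. On the diameter, harmonic measure is dominated by the Poisson kernel of the half-plane, which is at most $Cy/x^2$ for $|x|\ge2y$.

### A stability bound

**Lemma 1.** *Suppose two structures in $\mathcal P_i$ satisfy $|f-\tilde f|\le e^{-K}$ on $[0,\tau]\times[-1,1]$. Then $\|\beta-\tilde\beta\|_\infty$ is at most $e^{-c\sqrt{Y_1}}$ if $i=1$, and at most $C/Y_i$ if $i=2,3$.*

**Proof.** By C4, $f(t\mid z)=e^{z\beta(t)}g_t(z)$, where

$$g_t(z)=\mathrm E\Big[\lambda(t)\exp\Big\{-\int_0^t\lambda(s)e^{z\beta(s)}ds\Big\}\Big]$$

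is entire. Put $\nu=\tilde\beta-\beta$, $D_t(z)=g_t(z)-e^{z\nu(t)}\tilde g_t(z)$ and $W=(\log K)/(2L)$. Then $|D_t|\le e^{L-K}$ on $[-1,1]$, and $\log|D_t|\le C\sqrt K$ on the strip $|\operatorname{Re}z|\le W$.

Let $\Gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The ellipse $\{\Gamma\le\log W\}$ lies in the strip. On it, the maximum principle gives $\log|D_t|\le C\sqrt K-K(1-\Gamma/\log W)$. Since $\Gamma(z)\le\log(W/2)$ for $|z|\le W/8$,

$$\log|D_t(z)|\le-cK/\log W,\qquad |z|\le W/8. \tag{A.2}$$

*The cases $i=1,2$.* Fix $t$. By symmetry we may assume $\nu(t)\ge0$. As $\beta,\tilde\beta\ge0$, we have $|D_t|\le C$ on the left half-plane. Seen from $-x$ with $x\ge W$, the segment of the imaginary axis with $|z|\le W/8$ has harmonic measure at least $cW/x$. Hence (A.2) gives

$$|D_t(-x)|\le C\exp(-cY_2/x),\qquad x\ge W. \tag{A.3}$$

Both $g_t(-x)$ and $\tilde g_t(-x)$ lie in $[\lambda_-e^{-\lambda_+\tau},\lambda_+]$. Taking $x$ to be a small multiple of $Y_2$ shows that $e^{-x\nu(t)}\ge c$, so $\nu(t)\le C/Y_2$.

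If $i=1$, then $g_t(-x)=\mathrm E\lambda(t)+O(e^{-\kappa x})$, and similarly for $\tilde g_t$. At both $x=\sqrt{Y_1}$ and $x=2\sqrt{Y_1}$, (A.3) therefore gives

$$e^{-x\nu(t)}=\mathrm E\lambda(t)/\mathrm E\tilde\lambda(t)+O(e^{-c\sqrt{Y_1}}).$$

Dividing the two relations proves the claim.

*The case $i=3$.* On the half-strip $|\operatorname{Re}z|<W/8$, $\operatorname{Im}z>0$, the function $D_t$ is bounded. By (A.2) and the maximum principle,

$$\log|D_t(z)|\le C\sqrt K-\frac{cK}{\log W}\cos\Big(\frac{4\pi\operatorname{Re}z}{W}\Big)e^{-4\pi\operatorname{Im}z/W}.$$

Put $Y=W\log K/(16\pi)\asymp Y_3$. For $0\le y\le Y$ we have $e^{-4\pi y/W}\ge K^{-1/4}$. Thus $D_t(\mathrm iy)=o(1)$ as $K\to\infty$, uniformly in $t$ and in such $y$.

We claim that, for a constant $c_1>0$ and every $t$,

$$\operatorname{Leb}\{y\in[0,Y]:|g_t(\mathrm iy)|\ge c_1\}\ge c_1Y. \tag{A.4}$$

The argument is a finite form of the stability of inner products (Krivine and Maurey, 1981). Split $[0,t]$ into $J=\lceil2M\tau^2\rceil$ equal intervals $I_j$, and put $\epsilon_0=1/(2J\lambda_+)$. Call $y$ *good* if $|\int_{I_j}\sin\{y\beta(s)\}ds|\le\epsilon_0$ for all $j$. Each path varies by at most $1/(2\tau)$ on each $I_j$. For good $y$, every path therefore has $|\int_0^t\lambda\sin(y\beta)|\le1$, so

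$$\operatorname{Re}g_t(\mathrm iy)\ge\lambda_-e^{-\lambda_+\tau}\cos1.$$

Suppose no difference $y_k-y_l$, $k>l$, of the numbers $y_1,\dots,y_R$ is good. Colour each pair by an offending index $j$ and the sign of its integral. Given $r$, Ramsey's theorem provides $R=R(r,J)$ such that some $r$ of the indices have all their pairs of one colour. Relabel these $1,\dots,r$, keeping their order. Apply Hilbert's inequality $|\sum_{k\ne l}x_k\bar x_l/(k-l)|\le\pi\sum|x_k|^2$ with $x_k=e^{\mathrm iy_k\beta(s)}$. It gives

$$2\epsilon_0\sum_{k>l}\frac1{k-l}\le\Big|\int_{I_j}\sum_{k\ne l}\frac{\sin\{(y_k-y_l)\beta(s)\}}{k-l}\,ds\Big|\le\pi r\tau .$$

The left side has order $r\log r$, so this is impossible for a large constant $r$. Hence any $R$ numbers have a good difference. Take them independent and uniform on $[0,Y]$. Then $|y_2-y_1|$ is good with probability at least $2/R^2$, and its density is at most $2/Y$. This proves (A.4).

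By C3, $g_t(\mathrm iy)$ and $\tilde g_t(\mathrm iy)$ are Lipschitz in $t$, uniformly in real $y$. Let $|t'-t|\le\eta$ and $x=\nu(t')-\nu(t)$. Subtract the relations $e^{-\mathrm iy\nu(t)}g_t(\mathrm iy)=\tilde g_t(\mathrm iy)+o(1)$ at $t$ and $t'$. On the set in (A.4) we obtain

$$|e^{\mathrm iyx}-1|\le C\eta+o(1).$$

If $|x|Y\ge2\pi$, this inequality holds on at most a fraction $C\eta+o(1)$ of $[0,Y]$. For a small constant $\eta$, that contradicts (A.4). So $|x|\le2\pi/Y$, and chaining gives $|\nu(t)-\nu(0)|\le C/Y$.

Finally, $g_0$ and $\tilde g_0$ are constants in $[\lambda_-,\lambda_+]$. The bounds on $D_0(0)$ and $D_0(1)$ thus give $|\nu(0)|\le Ce^{-K}$. ∎

### Selection creates a proxy for the covariate

Let $K$ be an integer, $t_1=\tau/2$ and $\lambda_*=(\lambda_-+\lambda_+)/2$. Let $\mathcal U_1$ be the set of infinitely differentiable $u$ with compact support in $(0,t_1)$ and $\|u\|_{(m)}\le\frac12\min(M,\lambda_+-\lambda_*)$. Then $\lambda_*+u$ satisfies C3 for every $u\in\mathcal U_1+\mathcal U_1$. Given $\beta$ satisfying C2, put

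$$\psi_u(z)=\int_0^{t_1}u(s)e^{z\beta(s)}ds,\qquad w_u=e^{-\psi_u}.$$

A patient with baseline $\lambda_*+u$ and covariate $z$ survives to $t_1$ with probability $w_{\lambda_*}(z)w_u(z)$.

We consider four cases. In each, the range of $\beta$ on $[0,t_1]$ contains the interval $V_0$, and $\beta$ may depend on $K$. In Case $i\le3$ we write $Y=Y_i$.

| Case | $V_0$ | Further assumptions | $Q$ |
|---|---|---|---|
| 1 | $[1,2]$ | none | $\exp(C\sqrt{Y})$ |
| 2 | $[0,1]$ | $\beta\ge0$ and (S) | $CY$ |
| 3 | $[-1,1]$ | (S) | $CY$ |
| 4 | $[0,1]$ | none | $CK^{2m+6}$ |

Assumption (S) says that $\beta$ passes slowly through its small values.

**(S)** For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, independent of $K$, with the following property. For every $v\in V_0$, we have $|\beta-v|\le\epsilon/Y$ on some subinterval of $[0,t_1]$ of length $c_\epsilon(1+Y|v|)^{-m}$.

**Lemma 2.** *In each case there are a discrete probability $\Pi$ on $\mathcal U_1+\mathcal U_1$ and real functions $a_0=1,a_1,a_2,\dots$ on its support with the following property. Let $R\ge4Q$, and let $F(z)=\sum_kF_kz^k$ be analytic and bounded by $B$ on $|z|\le R$. Put $F^\sharp(u)=\sum_kF_ka_k(u)$ and $\bar w=\int w_u\,d\Pi$. Then*

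$$|F^\sharp(u)-F(0)|\le\frac{4BQ}{R},\qquad \sup_{z\in[-1,1]}\Big|\int F^\sharp(u)w_u(z)\,d\Pi(u)-F(z)\bar w(z)\Big|\le Be^{-K}. \tag{A.5}$$

**Proof.** Put $A=4m+10$. In Cases 1–3 define the subadditive weight

$$\omega(v)=(Y|v|)^{1/4}+A|v|\log K .$$

Let $\mathcal U_2=\{u\in\mathcal U_1:\int|u|e^{\omega(\beta)}\le1\}$ in Cases 2 and 3, and $\mathcal U_2=\{0\}$ otherwise. Both $\mathcal U_1$ and $\mathcal U_2$ are convex and symmetric. Put $\mathcal U=\mathcal U_1+\mathcal U_2$.

On the continuous complex functions on $[-1,1]$, define

$$\|F\|_*=\inf\Big\{\sum_j|c_j|+e^K\Big\|F-\sum_jc_jw_{u_j}\Big\|_\infty\Big\},$$

the infimum being over finite sums with $u_j\in\mathcal U$. This is a norm, with $c\|F\|_\infty\le\|F\|_*\le e^K\|F\|_\infty$ and $\|w_u\|_*\le1$. Let $\|\varphi\|_{\rm op}$ be the operator norm of multiplication by $\varphi$ on this space. It is submultiplicative, and the definition gives

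$$\|\varphi\|_{\rm op}\le\max\Big\{\|\varphi\|_\infty,\ \sup_{u\in\mathcal U}\|\varphi w_u\|_*\Big\}\le Ce^K\|\varphi\|_\infty. \tag{A.6}$$

For complex $v$, put $N(v)=\|e^{vz}\|_{\rm op}$. The map $v\mapsto e^{vz}$ is entire in this norm, so $\log N$ is subharmonic. Steps 1–3 prove that $\|z\|_{\rm op}<Q$, and Step 4 deduces the lemma.

*Step 1: a polynomial bound.* Let $d\in\mathcal U_1$ and $u=u_1+u_2\in\mathcal U$. For $x\in[0,1]$ we have $u+x(\pm d-u_1)\in\mathcal U$, so

$$\|w_u\exp(-x\psi_{\pm d-u_1})\|_*\le1.$$

The Taylor polynomial of degree $K$ in $x$ differs from this function by at most $C^K/K!\le e^{-K}$ in the supremum norm. It therefore has $*$-norm at most 2 for $x\in[0,1]$. Markov's inequality at $x=0$ gives $\|w_u\psi_{\pm d-u_1}\|_*\le4K^2$. Taking the difference and using (A.6),

$$\|\psi_d\|_{\rm op}\le4K^2,\qquad d\in\mathcal U_1. \tag{A.7}$$

Let $N_0=N(v_0)$ be the maximum of $N$ on $V_0$. Let $P(v)$ be the Taylor polynomial of degree $K$ of $e^{vz}$. By (A.6), $\|P(v)-e^{vz}\|_{\rm op}\le1$ for $|v|\le2$. Hence $\|P'\|_{\rm op}\le2K^2(N_0+1)$ on $V_0$.

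Since $\beta$ is Lipschitz, there is a time interval of length $cK^{-2}$ on which $\beta\in V_0$ and $|\beta-v_0|\le1/(4K^2)$. Let $d_0$ be a smooth probability density supported inside it, with $\|d_0\|_{(m)}\le CK^{2m+2}$. Then

$$\|e^{v_0z}-\psi_{d_0}\|_{\rm op}\le2+(N_0+1)/2.$$

Together with (A.7), this gives $N_0\le CK^{2m+4}$. In Case 4 it follows that $\|z\|_{\rm op}=\|P'(0)\|_{\rm op}\le CK^{2m+6}$, as required.

In Cases 1, 2 and 3, let $V$ be $[1,\infty)$, $[0,\infty)$ and $\mathbb R$, respectively. Each $v\in V$ with $|v|\ge1$ is a sum of at most $2|v|$ elements of $V_0$. Since $N_0\le K^{2m+5}$, such $v$ satisfy $\log N(v)\le A|v|\log K$. Define

$$N_*=\max\Big\{1,\ \sup_{v\in V}N(v)e^{-\omega(v)}\Big\}.$$

In Case 1, $N_*=1$. In Cases 2 and 3, $N(0)=1$ implies that $N_*=N(v_*)e^{-\omega(v_*)}$ for some $v_*\in V_0$.

*Step 2: complex exponents.* We finish Case 1, and show in Cases 2 and 3 that

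$$N(v)\le CN_*e^{\omega(v_0)}\qquad\text{for }v_0\in V_0,\ v\in\mathbb C,\ |v-v_0|\le1/Y. \tag{A.8}$$

In Case 3, apply (A.1) to $U(\sigma)=\log N(v_0+\sigma)-\log N_*-\omega(v_0)$, with $\rho=K$, $\mu=\omega$ and $y=1/Y$. By (A.6) we may take $U_0=3K$. The resulting bound is $C+C\log K\,\log(KY)/Y\le C$, which proves (A.8).

In Cases 1 and 2, let $v_-$ be the left endpoint of $V$. Put $q=\lceil2K/\log\log K\rceil$ and $a=q/\log K$. Then

$$q/\sqrt a=\sqrt a\log K\asymp\sqrt Y.$$

On $|v|\le5a$, the Taylor polynomial of degree $q$ approximates $e^{vz}$ in operator norm to within $Ce^{K+5a}(5e/\log K)^q\le1$. On $[v_-,v_-+a]$ we have $N\le N_*e^{Cq}$. Bernstein's bound therefore gives $N\le N_*e^{Cq}$ on $|v|\le5a$, with a larger $C$.

Write $v_0=v_-+\sigma_0^2$ with $0\le\sigma_0\le1$, and set

$$U(\sigma)=\log N\{v_-+(\sigma_0+\sigma)^2\}-\log N_*-\omega(v_0).$$

For real $x$ we have $\{v_-+(\sigma_0+x)^2\}^{1/2}\le\sqrt{v_0}+|x|$. Hence (A.1) applies with $\rho=\sqrt a$, $U_0=Cq$ and

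$$\mu(x)=(Yx^2)^{1/4}+A(2x+x^2)\log K.$$

For $Y^{-1/2}\le y\le2$ and $|\sigma|\le y$, it yields

$$U(\sigma)\le C(y\sqrt Y)^{1/2}+Cy\{\sqrt Y+(\log K)^2\}\le Cy\sqrt Y .$$

In Case 1, take $\sigma_0=0$ and $y=2$. Then $N\le e^{C\sqrt Y}$ on $|v|\le1$, and Cauchy's estimate gives $\|z\|_{\rm op}\le e^{C\sqrt Y}$. In Case 2, take $y=Y^{-1/2}$. Any $v$ with $|v-v_0|\le1/Y$ has a square root within $Y^{-1/2}$ of $\sigma_0$, so (A.8) follows.

*Step 3: $N_*$ is bounded in Cases 2 and 3.* By (A.8) and Cauchy's estimate, there is a constant $\epsilon>0$ such that

$$\|e^{vz}-e^{v_*z}\|_{\rm op}\le N(v_*)/2\qquad\text{for }|v-v_*|\le\epsilon/Y.$$

By (S), there is a smooth probability density $d_0$, supported where $|\beta-v_*|\le\epsilon/Y$, with

$$\|d_0\|_{(m)}\le C(1+Y|v_*|)^{m(m+1)}\le Ce^{\omega(v_*)}.$$

On its support, $\omega(\beta)\le\omega(v_*)+2$. So $d=c_2e^{-\omega(v_*)}d_0$ belongs to $\mathcal U_2$ for a constant $c_2\in(0,1)$. Since $\|\psi_{d_0}\|_{\rm op}\ge N(v_*)/2$,

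$$\|\psi_d\|_{\rm op}\ge c_2N_*/2. \tag{A.9}$$

For an upper bound, let $u=u_1+u_2\in\mathcal U$ and $d_\pm=\pm d-u_2$. Sums of values of $\beta$ lie in $V$, and $\omega$ is subadditive. Hence

$$\|\psi_{d_\pm}^k\|_{\rm op}\le\int N\Big\{\sum_{j=1}^k\beta(s_j)\Big\}\prod_{j=1}^k|d_\pm(s_j)|\,ds_j\le N_*\Big(\int|d_\pm|e^{\omega(\beta)}\Big)^k\le2^kN_* .$$

For $0<x\le1/2$ we have $u+xd_\pm\in\mathcal U$. Expanding $w_{u+xd_\pm}=w_u\exp(-x\psi_{d_\pm})$ gives

$$x\|w_u\psi_{d_\pm}\|_*\le2+N_*(e^{2x}-1-2x)\le2+4x^2N_* .$$

As $d=(d_+-d_-)/2$, (A.6) shows that $\|\psi_d\|_{\rm op}\le C+2/x+4xN_*$. Take $x=c_2/16$ and compare with (A.9) to obtain $N_*\le C$. Now (A.8) at $v_0=0$ and Cauchy's estimate give $\|z\|_{\rm op}\le CY$.

*Step 4: the population.* Choose the constant in $Q$ so that $Q\ge1$ and $\|z\|_{\rm op}<Q$. For each $u\in\mathcal U$ we can then write

$$zw_u=\sum_{u'}H(u,u')w_{u'}+E_u,\qquad\sum_{u'}|H(u,u')|\le Q,\qquad\|E_u\|_\infty\le Qe^{-K}.$$

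The sum is finite, and by taking real parts we may assume that $H$ is real.

Let $\delta_0$ be the point mass at $u=0$. Let $\Pi$ be the probability proportional to $\sum_{j\ge0}(2Q)^{-j}\delta_0|H|^j$, a measure of total mass between 1 and 2. Then $\Pi|H|\le2Q\Pi$. Consequently the signed measure $\Pi H^k$ has a density $a_k$ with respect to $\Pi$, and $|a_k|\le(2Q)^k$. Its total variation is at most $Q^k$, so induction gives

$$\Big\|z^k\bar w-\int a_k(u)w_u\,d\Pi\Big\|_\infty\le kQ^ke^{-K}.$$

Since $|F_k|\le BR^{-k}$, summing over $k$ proves (A.5). ∎

### Proof of Theorem 1

*Upper bounds.* By C2–C4, $h$ is uniformly Lipschitz and bounded away from zero and infinity. In each cell, the expected number of deaths divided by the expected time at risk is a weighted average of $h$ over the cell. The expected number of deaths has order $n^{2/(p+3)}$. Bernstein's inequality for both sums, with a union bound over cells, gives $\|\hat h-h\|_\infty\le\delta_n$ with probability at least $1-1/n$.

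On this event the selected structure has hazard within $3\delta_n$ of $h$, and hence density within $C\delta_n$ of $f$. On the covariate line $\{ze_1\}$, both structures reduce to the model with $p=1$ and their first coefficients. Lemma 1, with $K\asymp\log n$, gives the stated bounds on this event. Its complement adds $O(1/n)$ to the risk.

*Lower bounds.* Set $\theta_j=0$ for $j\ge2$, so that we may take $p=1$. Let $K=\lceil2\log n\rceil$. Let $\chi$ be a fixed smooth function with compact support in $(t_1,\tau)$, values in $[0,1]$ and maximum 1.

We construct pairs of structures whose coefficients differ by $\gamma\chi$ and whose laws of $(Z,\min(T^u,\tau))$ are within $Ce^{-K}$ in total variation. By C1, the two laws of the sample are then within $C/n$. The two-point inequality gives risk at least $c\gamma$ in every $L^q$ norm. Below, $\epsilon$ is a small constant and $R=Q/\epsilon$.

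**Construction A, for $\mathcal P_2$ and $\mathcal P_3$.** Let $Y=Y_i$ and $\eta=Y^{-1/(m+2)}$. Take a fixed smooth cutoff $\chi_0$, with values in $[0,1]$ and small support, that equals 1 near 0. Put

$$\varphi(t)=\frac{\chi_0(t)}{Y(\eta^2+t^2)} .$$

Then $\|\varphi\|_{(m)}\le C$, the range of $Y\varphi$ is $[0,\eta^{-2}]$, and $|Y\varphi'|\le C(1+Y\varphi)^{3/2}$.

For $\mathcal P_2$, fix a smooth $\theta_\circ\ge\alpha$ that equals $\alpha$ near a point $t_0\in(0,t_1)$, reaches $\alpha+1$ before $t_1$, and equals $\alpha$ on $[t_1,\tau]$. Put $\theta=\theta_\circ+\varphi(\cdot-t_0)$. For $\mathcal P_3$, drop the requirement $\theta_\circ\ge\alpha$. Let $\theta_\circ$ also equal $-\alpha$ near some $t_0'\in(0,t_1)$ and reach $-\alpha-1$ before $t_1$, and subtract $\varphi(\cdot-t_0')$ as well.

The coefficient $\beta=\zeta(\theta,\alpha)$ satisfies (S). For $Y|v|\le\eta^{-2}$ this follows from the bound on $\varphi'$. For larger $|v|$ it follows from Lipschitz continuity, because then $Y\le(Y|v|)^{(m+2)/2}\le(Y|v|)^m$. So Lemma 2 applies with $Q=CY_i$.

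Put $\gamma=\epsilon/Q$, and for $t\ge t_1$ let

$$F_t(z)=\exp\Big\{-\lambda_*\int_{t_1}^te^{\gamma z\chi(s)}ds\Big\}.$$

The first structure has coefficient $\beta+\gamma\chi=\zeta(\theta+\gamma\chi,\alpha)$ and baseline $\lambda_*+u$, with $u\sim\Pi$ independent of $Z$. Its survival function after $t_1$ is $w_{\lambda_*}\bar wF_t$.

The function $F_t$ and its first $m+1$ time derivatives are bounded by $C$ on $|z|\le R$, and $\sharp$ commutes with $\partial_t$. By (A.5),

$$F_t^\sharp(u)=e^{-\lambda_*(t-t_1)}+O(\epsilon)$$

in $C^{m+1}[t_1,\tau]$, uniformly in $u$. The error term vanishes for $t$ near $t_1$.

The second structure has coefficient $\beta$, which is zero after $t_1$. Again $u\sim\Pi$ independently of $Z$. The baseline is $\lambda_*+u$ before $t_1$ and $-\partial_t\log F_t^\sharp(u)$ afterwards, so C3 holds for small $\epsilon$. The survival function after $t_1$ is $w_{\lambda_*}\int F_t^\sharp(u)w_u\,d\Pi$.

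The two laws agree before $t_1$. Applying (A.5) to $F_t$ and $\partial_tF_t$ shows that afterwards their survival functions and densities differ by at most $Ce^{-K}$. Since $\gamma\asymp1/Y_i$, both lower bounds follow.

**Construction B, for $\mathcal P_1$.** This construction applies to any $\beta$ covered by Lemma 2. Put $\gamma=\epsilon/(K^2Q)$, let $\phi$ be the $N(0,K^{-2})$ density, and define

$$G_x(z)=\frac{\phi(x-\gamma z)}{\phi(x)}=\exp(K^2\gamma zx-K^2\gamma^2z^2/2).$$

On $|z|\le R$ we have $|G_x|\le e^{|x|+1}$. Hence $|G_x^\sharp(u)-1|\le4\epsilon e^{|x|+1}$, and $G_x^\sharp(u)>0$ for $|x|\le1$. By linearity, $\int G_x^\sharp(u)\phi(x)\,dx=1$.

Both structures have baseline $(\lambda_*+u)e^{X\chi}$, where $(u,X)$ is independent of $Z$, $u\sim\Pi$ and $|X|\le x_0$. The constant $x_0\le1$ is small enough for C3 to hold.

- The first structure has coefficient $\beta+\gamma\chi$. Given $u$, the density of $X$ is proportional to $\phi(x)$ on $[-x_0,x_0]$.
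- The second has coefficient $\beta$. Given $u$, the density of $X$ is proportional to $G_x^\sharp(u)\phi(x)$ on $[-x_0,x_0]$.

Truncating and normalizing change either function by $O(e^{-cK^2})$ in $L^1$.

The two laws agree before $t_1$. Afterwards, both hazards have the form $\lambda_*\exp\{z\beta(t)+X'\chi(t)\}$, with $X'=X+\gamma z$ in the first structure and $X'=X$ in the second. Up to the truncation error, the subdensities of $X'$ on the event of survival to $t_1$ are

$$w_{\lambda_*}(z)\phi(x)\,G_x(z)\bar w(z)\qquad\text{and}\qquad w_{\lambda_*}(z)\phi(x)\int G_x^\sharp(u)w_u(z)\,d\Pi(u).$$

By (A.5), these differ by $O(e^{-K})$ in $L^1(dx)$, uniformly in $z\in[-1,1]$. So the two laws are within $Ce^{-K}$ in total variation.

For $\mathcal P_1$, take a fixed smooth $\beta\ge1$ with range $[1,2]$ on $[0,t_1]$. Case 1 of Lemma 2 gives $\gamma\ge e^{-C\sqrt{Y_1}}$, and $Y_1\asymp\ell_n$. ∎

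### Proof of Theorem 2

Let $G(t)=\exp\{-\int_0^t\lambda e^{Z^\top\beta}\}$. Whether or not C4 holds, the hazard in group $l$ is

$$h_l(t)=\frac{\mathrm E\{\lambda(t)e^{Z^\top\beta(t)}G(t)\mid Z\in\mathcal Z_l\}}{\mathrm E\{G(t)\mid Z\in\mathcal Z_l\}} .$$

It is continuous, and its first $m$ derivatives are uniformly bounded between transition times.

At a transition time $s$ of $\beta_j$, the derivative $\beta_j'$ has a jump $[\beta_j']$ of size at least $\kappa$. Its sign is that of the adjacent nonzero effect, whether the effect begins or ends at $s$. The functions $\lambda$, $G$ and $\beta_k$, $k\ne j$, are continuously differentiable at $s$. So $h_l'$ jumps by

$$J_l=[\beta_j']\,\frac{\mathrm E\{Z_j\lambda(s)e^{Z^\top\beta(s)}G(s)\mid Z\in\mathcal Z_l\}}{\mathrm E\{G(s)\mid Z\in\mathcal Z_l\}} .$$

Thus $|J_l|\ge c$. The sign of $J_l$ is that of $[\beta_j']$ for $l\ne j$, and the opposite for $l=j$.

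For a grid interval $I$, let $P_{l,I}$ be the $L^2(I)$ projection of $h_l$ onto polynomials of degree below $m$. Let $\varepsilon_{l,I}$ be the maximum of $|\hat P_{l,I}-P_{l,I}|$ within distance $6b$ of $I$.

Outside an event of probability $e^{-cn}$, each group has at least $cn$ patients at risk throughout $[0,\tau]$. Stop the Nelson–Aalen martingales when this first fails. The coefficients of $\hat P_{l,I}-P_{l,I}$ then agree, outside that event, with martingales whose predictable variation is at most $C/n$ and whose jumps are at most $C/(n\sqrt b)$. The expectation of $\varepsilon_{l,I}$ outside that event is therefore at most $C(nb)^{-1/2}=Cb^m$.

A martingale with jumps at most $k$ and predictable variation at most $v$ exceeds $x$ with probability at most $\exp[-x^2/\{2(v+kx)\}]$ (van de Geer, 1995). Hence there is an event $\Omega_n$, of probability at least $1-C/n$, on which no stopping occurs and all $\varepsilon_{l,I}\le Cb^m\sqrt{\log n}$. We work on $\Omega_n$.

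If $[g-3b,g+3b]$ contains no transition time, Taylor's theorem and Markov's inequality give

$$|\hat D_{l,g}'(g)|\le Cb^{m-1}\sqrt{\log n}=o(1/\log n).$$

Suppose instead that $|g-s|\le2b$ for a transition time $s$. Let $D_l$ be the right minus the left Taylor polynomial of $h_l$ at $s$, of degree $m-1$. Then $D_l(t)=J_l(t-s)+O\{(t-s)^2\}$. With $I_\pm$ the two fitting intervals,

$$\sup_{[g-3b,\,g+3b]}|\hat D_{l,g}-D_l|\le Cb^m+\varepsilon_{l,I_-}+\varepsilon_{l,I_+}. \tag{A.10}$$

In particular, $\hat D_{l,g}'(g)=J_l+o(1)$.

So every grid point within $2b$ of a transition time is flagged, and every flagged point is within $3b$ of one. By C5, the clusters correspond one-to-one to the transition times. The point chosen in Step 2 is within $3b/2$ of $s$, and Step 3 returns the correct sign and covariate.

Since $\hat s$ minimizes $|\hat D_{0,g}|$ and $D_0(s)=0$,

$$\tfrac12|J_0|\,|\hat s-s|\le|D_0(\hat s)|\le2\sup_{[g-3b,\,g+3b]}|\hat D_{0,g}-D_0| .$$

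There are at most five possible points $g$ for each $s$, and at most $\tau/\kappa$ transition times. Summing (A.10) over these possibilities proves (a).

Under C4, $h(0\mid z)=e^{z^\top\beta(0)}\mathrm E\lambda(0)$. By C5, Step 4 is correct whenever $\|\hat h-h\|_\infty\le\delta_n$. Together with (a), this proves (2).

For the lower bound, take $\lambda\equiv\lambda_*$ and $\theta_j=0$ for $j\ge2$. Let

$$\theta^\circ(t)=(\alpha+2)\sin(\pi t/\tau),$$

and let $s$ be its first transition time. Compare $\theta_1=\theta^\circ$ with $\theta_1=\theta^\circ+\epsilon b^m\chi_0\{(\cdot-s)/b\}$. Both satisfy C2 and C5, and their zero-effect regions differ on a set of measure at least $c\epsilon b^m$. The Kullback–Leibler divergence between the samples is at most $Cn\epsilon^2b^{2m+1}=C\epsilon^2$. For small $\epsilon$, the two-point inequality completes the proof. ∎

### Proof of Theorem 3

Let $\beta=\zeta(\theta^\circ,\alpha)$. It is nonnegative and has range $[0,2]$ on $[0,t_1]$. Use Construction B with Case 4 of Lemma 2, so that $\gamma\asymp K^{-2m-8}$.

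For (a), take $\chi$ supported in the part of $(t_1,\tau)$ where $\beta>0$. Then $\beta+\gamma\chi=\zeta(\theta^\circ+\gamma\chi,\alpha)$, and both structures lie in $\mathcal P_4$.

For (b), let $\chi_1$ be a smooth function with values in $[0,1]$ and support in $(t_1,\tau)$ that equals 1 near the second transition time. Use

$$\chi=\{\zeta(\theta^\circ+\gamma\chi_1,\alpha)-\beta\}/\gamma ,$$

which is continuous with values in $[0,1]$. Construction B used the smoothness of $\chi$ only to verify C2 and the smoothness in C3. Here C2 holds through $\theta^\circ+\gamma\chi_1$, and smoothness of $\lambda$ is not required. The two samples are again within $C/n$ in total variation, while the second transition time moves by at least $\gamma/L$. ∎

### Proof of Theorem 4

Part (a) follows on the intersection of $\Omega_n$ and $\{\|\hat h-h\|_\infty\le\delta_n\}$ from the proofs of Theorems 1 and 2. For (b), use Construction A with $\chi(t)=1$. Under the second structure, the interval contains $0$ with probability at least $1-\xi$. By the total variation bound, it contains $\gamma\asymp r_{n,i}$ with probability at least $1-\xi-C/n$. ∎

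## References

Botosaru I (2020) Nonparametric analysis of a duration model with stochastic unobserved heterogeneity. *J Econometrics* 217.

Card D, Lee DS, Pei Z, Weber A (2015) Inference on causal effects in a generalized regression kink design. *Econometrica* 83.

Cheng MY, Raimondo M (2008) Kernel methods for optimal change-points estimation in derivatives. *J Comput Graph Statist* 17.

Cox DR (1972) Regression models and life-tables. *J R Statist Soc B* 34.

Elbers C, Ridder G (1982) True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev Econ Stud* 49.

Goldenshluger A, Tsybakov A, Zeevi A (2006) Optimal change-point estimation from indirect observations. *Ann Statist* 34.

Hastie T, Tibshirani R (1993) Varying-coefficient models. *J R Statist Soc B* 55.

Hernán MA (2010) The hazards of hazard ratios. *Epidemiology* 21.

Horowitz JL (1999) Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67.

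Ishwaran H (1996) Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann Statist* 24.

Krivine JL, Maurey B (1981) Espaces de Banach stables. *Israel J Math* 39.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab Theory Related Fields* 113.

Liu X (2026) What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Martinussen T, Vansteelandt S, Andersen PK (2018) Subtleties in the interpretation of hazard ratios. arXiv:1810.09192.

McCall BP (1996) The identifiability of the mixed proportional hazards model with time-varying coefficients. *Econometric Theory* 12.

Müller HG (1992) Change-points in nonparametric regression analysis. *Ann Statist* 20.

Post RAJ, van den Heuvel ER, Putter H (2022) The built-in selection bias of hazard ratios formalized. arXiv:2210.16550.

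Ridder G, Woutersen TM (2003) The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* 71.

Trefethen LN (2020) Quantifying the ill-conditioning of analytic continuation. *BIT Numer Math* 60.

van de Geer S (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann Statist* 23.

Yang Y, Kang J, Li Y (2022) A soft-thresholding operator for sparse time-varying effects in survival models. arXiv:2206.00102.

Yang Y, Pan Z, Kang J, Brummett C, Li Y (2023) Simultaneous selection and inference for varying coefficients with zero regions: a soft-thresholding approach. *Biometrics* 79.

Zucker DM, Karr AF (1990) Nonparametric survival analysis with time-dependent covariate effects: a penalized partial likelihood approach. *Ann Statist* 18.
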